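# Identifiable Latent Dynamics via Additive Squares: A Short Proof for Meta-iLaD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye et al. (2026) showed that the Gaussian environment variable $\mathbf c$ of their latent dynamics model, Meta-iLaD, is identifiable up to permutation, scaling and translation. Their proof, like its predecessors in nonlinear ICA, cancels Jacobian determinants, proves that a matrix linking two vectors of sufficient statistics is invertible, and then eliminates the entries of that matrix. We give a short proof with no Jacobian, no rank argument for this matrix, and no differentiation. It rests on two elementary facts: injective maps preserve likelihood ratios, and an additive function with an additive square depends on at most one coordinate. The proof applies to every injective Borel mixing function and does not require the dimension of $\mathbf c$ to be known. The same two facts also identify the latent state $\mathbf z_t$, and hence the dynamics function $\mathcal F$.

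## 1. Introduction

A latent dynamics model explains a time series $\mathbf x_{0:T}$ through a state $\mathbf z_t$, a dynamics function $\mathcal F$ that advances it, and an environment variable $\mathbf c$ that modulates $\mathcal F$. If two such models fit the data equally well, must their latent variables agree? Ye et al. (2026) answer yes when the prior of $\mathbf c$ is conditioned on sufficiently varied context sets. We ask how little is needed to prove this.

**Identifiability of the environment variable:** Their main result, Theorem 1, concerns $\mathbf c$. The established route derives a relation $\mathbf T(\mathbf c)=\bar{\mathbf A}\mathbf T(\hat{\mathbf c})+\bar{\mathbf b}$ between true and estimated sufficient statistics. It then proves that $\bar{\mathbf A}$ is invertible, using a lemma on strongly exponential families and Jacobians at specially chosen points. This second stage can be skipped. Each $c_i$ can be identified by itself, and the matching of coordinates is one-to-one simply because the $c_i$ are uncorrelated.

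**Identifiability of the latent state and dynamics function:** Their Theorem 2 concerns $\mathbf z_t$ and has a separate proof, which differentiates a log-determinant twice. We show that the two theorems have a common cause. In each, variability of the environments makes a true coordinate *and its square* additive functions of the estimated coordinates.

**Contribution:**

- **For the environment variable**, we prove Theorem 1 in three short steps (Appendix A.1). The mixing function is only assumed injective and measurable, whereas the original proof also differentiates its inverse.
- **For the latent state and dynamics**, we derive Theorem 2 from the same two lemmas and one use of the chain rule. Both corollaries of Ye et al. follow.

## 2. Related Works

### 2.1 Identifiable Conditional Latent Variable Models

**Exponential-family priors.** Subtracting log-densities across environments and inverting a matrix of natural parameters is the method of Hyvärinen & Morioka (2016) and Khemakhem et al. (2020). The latter also remove additive noise with characteristic functions and give the rank argument for $\bar{\mathbf A}$. Ye et al. (2024) apply this theory to context sets. Xi & Bloem-Reddy (2023) recast it for injective Borel generators, replacing Jacobians with transport of measures.

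**Gaussian priors.** The closest earlier proof, and the simplest we know for this conclusion, is that of Sorrenson et al. (2020). They first show that $\bar{\mathbf A}$ has full rank, and then compare the formula for $c_i^2$ with the square of the formula for $c_i$. They also treat unknown dimension. The proof of Ye et al. (2026) has the same structure. Kivva et al. (2022) and Wu (2026) reach similar conclusions without observed environments, but only for piecewise-affine decoders.

**Position of our work.** We keep the noise removal and differencing of Khemakhem et al., the measure-theoretic view of Xi & Bloem-Reddy, and the squaring idea of Sorrenson et al. Our observation is that squaring needs no prior information about $\bar{\mathbf A}$. This removes the rank theorem and all of its supporting material.

### 2.2 Identifiable Latent Dynamics Models

**Cross-derivative arguments.** The variability condition in Theorem 2, and its use through mixed derivatives, come from Hyvärinen et al. (2019). Yao et al. (2022a,b) adapt them to latent processes, and the general framework of Yi et al. (2026) returns to the same argument for nonlinear ICA. Hızlı et al. (2025) pass from identified states to an identified transition function.

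**Position of our work.** We use the same mixed derivative, applied to a likelihood ratio. We then finish with the lemma that already serves Theorem 1.

## 3. Identifiable Latent Dynamics via Additive Squares

### 3.1 Construction of the Model

**Latent environment variable $\mathbf c$:** Given a context set $\mathbf u$, the coordinates of $\mathbf c\in\mathbb R^d$ are independent Gaussians with means $\mu_i(\mathbf u)$ and variances $\sigma_i^2(\mathbf u)>0$. Thus

$$
\log p(\mathbf c|\mathbf u)=\langle\boldsymbol\lambda(\mathbf u),\mathbf T(\mathbf c)\rangle-\log Z(\mathbf u),\tag{1}
$$

where $\mathbf T(\mathbf c)=(c_i,c_i^2)_{i=1}^d$ and $\boldsymbol\lambda=\big(\mu_i/\sigma_i^2,\,-1/(2\sigma_i^2)\big)_{i=1}^d$.

**Conditional generative model:** The state $\mathbf z_t\in\mathbb R^m$ obeys $\mathbf z_t=\mathcal F(\mathbf z_{t-1};\mathbf c)$ and is emitted through an invertible map $\mathbf g$. The noise-free trajectory $\mathbf y=(\mathbf g(\mathbf z_0),\dots,\mathbf g(\mathbf z_T))$ is a Borel function $\mathbf F(\mathbf z_0,\mathbf c)$, and one observes

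$$
\mathbf x_{0:T}=\mathbf F(\mathbf z_0,\mathbf c)+\boldsymbol\epsilon .\tag{2}
$$

Given $\mathbf u$, the variables $\mathbf z_0,\mathbf c,\boldsymbol\epsilon$ are independent, and only the law of $\mathbf c$ depends on $\mathbf u$. In Meta-iLaD, $\mathcal F$ is a neural ODE flow and the prior is computed by a set encoder. Neither choice matters below.

We write $\Phi$ for the true model and $\hat\Phi$ for an estimated model of the same form, with the same noise law. Its environment variable has dimension $\hat d$, and $\hat d=d$ except in Corollary 1.

### 3.2 Identifiability Theory

#### 3.2.1 Identifiability of Environment Variable $\mathbf c$

**Definition 1:** *The models $\Phi$ and $\hat\Phi$ are observationally equivalent if, for each $\mathbf u$, they give $\mathbf x_{0:T}$ the same conditional law.*

**Definition 2:** *Decode a noise-free trajectory in both models, as $(\mathbf z_0,\mathbf c)=\mathbf F^{-1}(\mathbf y)$ and $(\hat{\mathbf z}_0,\hat{\mathbf c})=\hat{\mathbf F}^{-1}(\mathbf y)$. We write $\Phi\sim\hat\Phi$ if there are a permutation $\pi$ and constants $a_i\ne0$ and $b_i$ such that, almost surely in every environment,*

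$$
c_i=a_i\hat c_{\pi(i)}+b_i,\qquad i=1,\dots,d.\tag{3}
$$

In matrix form, (3) is the relation $\mathbf c=AP\hat{\mathbf c}+\mathbf b$ of Ye et al. If $\mathbf F^{-1}\circ\hat{\mathbf F}$ is continuous, as in their proof, then (3) holds at every point of the latent support.

**Theorem 1** (Ye et al., 2026)**:** *Let $\Phi$ and $\hat\Phi$ be observationally equivalent, and suppose that:*

1. *the characteristic function $\varphi_\epsilon$ of $\boldsymbol\epsilon$ is nonzero almost everywhere;*
2. *the mixing functions $\mathbf F$ and $\hat{\mathbf F}$ are injective;*
3. *for some $\mathbf u_0,\dots,\mathbf u_{2d}$, the matrix $\mathbf L$ with columns $\boldsymbol\lambda(\mathbf u_r)-\boldsymbol\lambda(\mathbf u_0)$, $1\le r\le 2d$, is invertible.*

*Then $\Phi\sim\hat\Phi$.*

The original statement has one more assumption, on differentiability and linear independence of the sufficient statistics. It holds automatically for Gaussians, and we do not use it. Injectivity is a condition on the model class, as in the original proof, which inverts both mixing functions. Assumption 3 concerns only the true model.

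**Corollary 1:** *Under the same assumptions, let $\hat d$ be arbitrary. Then $\hat d\ge d$, and (3) holds with an injection $\pi$. The unmatched coordinates of $\hat{\mathbf c}$ are noise: their law does not depend on $\mathbf u$, and they are independent of $\mathbf c$. The true dimension $d$ is the number of coordinates of $\hat{\mathbf c}$ whose law varies with $\mathbf u$.*

#### 3.2.2 Identifiability of Latent State $\mathbf z_t$

We make explicit the setting in which Ye et al. prove their second theorem. Emissions are noise-free, so $\mathbf z_t=\mathbf h(\hat{\mathbf z}_t)$ with $\mathbf h=\mathbf g^{-1}\circ\hat{\mathbf g}$, and $\mathbf h$ carries the transition laws of $\hat{\mathbf z}_t$ to those of $\mathbf z_t$. We take $\mathbf h$ to be a twice differentiable homeomorphism of $\mathbb R^m$; the original proof uses three derivatives. The true transition has a positive factorized density,

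$$
\log p(\mathbf z_t\,|\,\mathbf z_{t-1}=\mathbf v,\mathbf u)=\sum_{k=1}^m\eta_k(z_{kt};\mathbf v,\mathbf u),
$$

with each $\eta_k$ twice differentiable in its first argument. For environments $\mathbf u_0,\dots,\mathbf u_{2m}$, put

$$
\boldsymbol\gamma_k(s;\mathbf v)=\big(\eta_k(s;\mathbf v,\mathbf u_r)-\eta_k(s;\mathbf v,\mathbf u_{r-1})\big)_{r=1}^{2m}.
$$

The derivatives $\boldsymbol\gamma_k'$ and $\boldsymbol\gamma_k''$ in $s$ are the vectors $\mathring{\mathbf s}_{kt}$ and $\mathbf s_{kt}$ of Ye et al.

**Theorem 2** (Ye et al., 2026)**:** *Suppose that $\hat{\mathbf z}_t$ has independent coordinates given $(\hat{\mathbf z}_{t-1},\mathbf u)$. Suppose also that, for every $\mathbf z\in\mathbb R^m$, the $2m$ vector functions*

$$
\boldsymbol\gamma_k'(z_k;\cdot),\quad\boldsymbol\gamma_k''(z_k;\cdot),\qquad k=1,\dots,m,
$$

*are linearly independent (independence at a single $\mathbf v$ suffices). Then $\hat{\mathbf z}_t$ is obtained from $\mathbf z_t$ by a permutation and invertible maps of the individual coordinates.*

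**Corollary 2:** *Under the assumptions of both theorems, put $\mathbf k(\hat{\mathbf z},\hat{\mathbf c})=(\mathbf h(\hat{\mathbf z}),AP\hat{\mathbf c}+\mathbf b)$. Then*

$$
\hat{\mathcal F}=\mathbf h^{-1}\circ\mathcal F\circ\mathbf k
$$

*almost surely along trajectories. For continuous transitions, such as neural ODE flows, and an initial law of full support, the identity holds everywhere.*

Appendix A contains the complete proofs.

## 4. Comparison with Earlier Proofs

Table 1 compares the proofs of Theorem 1 task by task.

*Table 1. Ingredients of the proof of Theorem 1.*

| Task | Sorrenson et al. (2020); Ye et al. (2026) | This paper |
|---|---|---|
| Relate the two priors | Change variables and cancel Jacobian determinants | Compute one likelihood ratio twice |
| Show that $\bar{\mathbf A}$ has full rank | Separate argument with derivatives of the sufficient statistics | Not needed |
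| Isolate one coordinate | Split $\bar{\mathbf A}$ into blocks and compare expansions | $(\alpha+\beta)^2=\alpha^2+\beta^2$ forces $\alpha\beta=0$ |
| Show that the matching is one-to-one | Use the rank of $\bar{\mathbf A}$ | The $c_i$ are nonconstant and uncorrelated |

**External results:** We invoke no identifiability theorem. The proof uses two textbook facts: characteristic functions determine laws, and injective Borel maps have Borel inverses.

**One coordinate at a time:** Without the rank argument, the proof also applies when Assumption 3 holds only in part. To identify a single $c_i$, it needs only that $c_i$ and $c_i^2$ lie in the span of the functions $\langle\boldsymbol\lambda(\mathbf u)-\boldsymbol\lambda(\mathbf u_0),\mathbf T(\mathbf c)\rangle$. For example, three environments suffice if, relative to the first, one changes only the mean of $c_i$ and another changes only its variance.

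## 5. Conclusion and Discussions

Both identifiability theorems for Meta-iLaD reduce to showing that a latent coordinate and its square are additive. For the environment variable this takes one inversion of $\mathbf L$, and for the state it takes one mixed derivative. **Limitations:** We simplify the proofs and do not reduce the number of environments needed to identify all coordinates. In Theorem 2, the factorized transition density given $\mathbf u$ remains a hypothesis, as in the original proof. It does not follow from the deterministic ODE model.

## Appendix A. Proof of Identifiability Theory

### A.1 Proof of Theorem 1

We begin with a definition and two elementary lemmas. The first lemma is the standard invariance of likelihood ratios.

**Definition 3:** *A function on $\mathbb R^n$ is additive if it has the form $f(\mathbf w)=\sum_j f_j(w_j)$.*

**Lemma 1 (Likelihood ratios):** *Let $\mathbf F$ be an injective Borel map between Euclidean spaces, sending probability laws $\nu,\nu'$ to $Q,Q'$. If $d\nu'/d\nu=\rho$, then $dQ'/dQ=\rho\circ\mathbf F^{-1}$.*

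**Proof:** Such a map has a Borel range and a Borel inverse on that range (Kechris, 1995, Corollary 15.2). For every Borel set $B$,

$$
\int_B\rho\circ\mathbf F^{-1}\,dQ=\int_{\mathbf F^{-1}(B)}\rho\,d\nu=Q'(B).\qquad\square
$$

**Lemma 2 (Additive squares):** *If $f:\mathbb R^n\to\mathbb R$ and $f^2$ are both additive, then $f$ depends on at most one coordinate.*

**Proof:** Subtracting a constant from $f$ preserves both hypotheses, so let $f(\mathbf 0)=0$. For $i\ne j$, put $\alpha=f(s\mathbf e_i)$ and $\beta=f(t\mathbf e_j)$. Additivity of $f$ and $f^2$ at $s\mathbf e_i+t\mathbf e_j$ gives $(\alpha+\beta)^2=\alpha^2+\beta^2$, so $\alpha\beta=0$ for all $s,t$. Hence at most one term of $f(\mathbf w)=\sum_jf(w_j\mathbf e_j)$ is not identically zero. $\square$

**Proof of Theorem 1:**

*Step 1: Remove the noise.* For each $\mathbf u$, the characteristic functions of the two noise-free trajectories agree after multiplication by $\varphi_\epsilon$. They therefore agree almost everywhere, and by continuity everywhere. So both models give $\mathbf y$ the same law $Q_{\mathbf u}$. Draw $\mathbf y\sim Q_{\mathbf u_0}$. Almost surely it lies in the ranges of both mixing functions, and its decodings $\mathbf c$ and $\hat{\mathbf c}$ follow their respective Gaussian priors at $\mathbf u_0$.

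*Step 2: Compute one ratio twice.* The laws of the initial states do not depend on $\mathbf u$. Lemma 1, applied to $\mathbf F$ and to $\hat{\mathbf F}$, therefore gives

$$
\frac{p(\mathbf c|\mathbf u)}{p(\mathbf c|\mathbf u_0)}=\frac{dQ_{\mathbf u}}{dQ_{\mathbf u_0}}(\mathbf y)=\frac{\hat p(\hat{\mathbf c}|\mathbf u)}{\hat p(\hat{\mathbf c}|\mathbf u_0)}\qquad\text{a.s.}\tag{4}
$$

The ratio is positive, so all the $Q_{\mathbf u}$ have the same null sets. Let $V$ be the span of the functions $1,w_j,w_j^2$ on $\mathbb R^{\hat d}$. Take logarithms in (4) at $\mathbf u_1,\dots,\mathbf u_{2d}$. By (1), each entry of $\mathbf L^\top\mathbf T(\mathbf c)$ is an element of $V$ evaluated at $\hat{\mathbf c}$. Since $\mathbf L$ is invertible, so is each entry of $\mathbf T(\mathbf c)$:

$$
c_i=f_i(\hat{\mathbf c}),\qquad c_i^2=q_i(\hat{\mathbf c})\qquad\text{a.s., with }f_i,q_i\in V.
$$

*Step 3: Square.* The law of $\hat{\mathbf c}$ has full support, so the polynomials $f_i^2$ and $q_i$ are equal. Thus $f_i$ has degree at most one, and by Lemma 2 it depends on at most one coordinate:

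$$
c_i=a_i\hat c_{\pi(i)}+b_i\qquad\text{a.s.}
$$

Here $a_i\ne0$ because $c_i$ has positive variance. The map $\pi$ is injective because distinct coordinates of $\mathbf c$ are uncorrelated. As $\hat d=d$, it is a permutation. $\square$

### A.2 Proof of Corollary 1

**Proof:** Only the last sentence above used $\hat d=d$. So (3) holds with an injection $\pi$, and $\hat d\ge d$.

Substitute (3) into the logarithm of (4). The result is a polynomial identity in $\hat{\mathbf c}$ whose left side contains no unmatched coordinate $\hat c_j$. On the right, the coefficients of $(\hat c_j,\hat c_j^2)$ are $\hat{\boldsymbol\lambda}_j(\mathbf u)-\hat{\boldsymbol\lambda}_j(\mathbf u_0)$. These must vanish, so the law of $\hat c_j$ does not depend on $\mathbf u$. In every environment, the unmatched coordinates are independent of the matched ones, and hence of $\mathbf c$. Finally, $\mathbf L$ has no zero row, so the law of each matched coordinate does vary with $\mathbf u$. $\square$

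**Remark:** A decoder that ignores some coordinates of $\hat{\mathbf c}$ and is injective in its remaining inputs is covered by deleting the ignored coordinates first. Given $\mathbf u$, they are independent of the trajectory. Injectivity cannot be dropped altogether. For $d=1$, take $\hat{\mathbf F}(\mathbf z_0,\hat c_1,\hat c_2)=\mathbf F(\mathbf z_0,\hat c_1+\hat c_2)$ with independent $\hat c_1,\hat c_2\sim\mathcal N(\mu(\mathbf u)/2,\sigma^2(\mathbf u)/2)$. This model reproduces the data, yet neither coordinate determines $c$.

### A.3 Proof of Theorem 2

**Proof:** Fix $\mathbf v$. Let $\nu_r$ be the law of $\hat{\mathbf z}_t$ given $\hat{\mathbf z}_{t-1}=\mathbf h^{-1}(\mathbf v)$ and $\mathbf u_r$. It has full support, being the image of a positive density under the homeomorphism $\mathbf h^{-1}$. By Lemma 1 applied to $\mathbf h^{-1}$, the $\nu_r$ have the same null sets, and the vector $(\log d\nu_r/d\nu_{r-1})_{r=1}^{2m}$ is

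$$
\mathbf G(\mathbf w)=\sum_{k=1}^m\boldsymbol\gamma_k(h_k(\mathbf w);\mathbf v).
$$

The $\nu_r$ are product measures, so $\mathbf G$ agrees almost everywhere with an additive function. That is, for $\nu_0\otimes\nu_0$-almost every $(\mathbf w,\mathbf w')$,

$$
\mathbf G(\mathbf w)-\mathbf G(\mathbf w')=\sum_j\big[\mathbf G\big(\mathbf w'+(w_j-w_j')\mathbf e_j\big)-\mathbf G(\mathbf w')\big].
$$

By continuity this holds for all pairs, so $\mathbf G$ is additive. For $i\ne j$, the chain rule now gives

$$
\mathbf 0=\partial_i\partial_j\mathbf G=\sum_{k=1}^m\Big[\boldsymbol\gamma_k'(h_k;\mathbf v)\,\partial_i\partial_jh_k+\boldsymbol\gamma_k''(h_k;\mathbf v)\,\partial_ih_k\,\partial_jh_k\Big].
$$

This holds for every $\mathbf v$, and the derivatives of $\mathbf h$ do not involve $\mathbf v$. Linear independence yields $\partial_i\partial_jh_k=0$ and $\partial_ih_k\,\partial_jh_k=0$. Hence the mixed partial derivatives of $h_k$ and of $h_k^2$ vanish on $\mathbb R^m$, and both functions are additive.

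By Lemma 2, $h_k(\mathbf w)=\psi_k(w_{\tau(k)})$ for some function $\psi_k$ and index $\tau(k)$. An injective $\mathbf h$ must use every coordinate, so $\tau$ is a permutation. Since $\mathbf h$ is bijective, so is each $\psi_k$. Therefore $\hat z_{\tau(k),t}=\psi_k^{-1}(z_{kt})$. $\square$

### A.4 Proof of Corollary 2

**Proof:** Decode one trajectory in both models, as in Step 1 of Appendix A.1. Then $\mathbf z_t=\mathbf h(\hat{\mathbf z}_t)$ for all $t$, and $\mathbf c=AP\hat{\mathbf c}+\mathbf b$. Almost surely,

$$
\hat{\mathcal F}(\hat{\mathbf z}_{t-1};\hat{\mathbf c})=\hat{\mathbf z}_t=\mathbf h^{-1}\big(\mathcal F(\mathbf z_{t-1};\mathbf c)\big)=(\mathbf h^{-1}\circ\mathcal F\circ\mathbf k)(\hat{\mathbf z}_{t-1},\hat{\mathbf c}).
$$

By Theorems 1 and 2, each of $\mathbf h$ and $\mathbf k$ is a permutation composed with invertible coordinate-wise maps. If the transitions are continuous and the initial law has full support, the case $t=1$ gives the identity on a dense set, and hence everywhere. $\square$
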